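# How many filtered signals does it take to cluster every node?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated spectral clustering replaces the first $k$ Laplacian eigenvectors of an $N$-node graph by $O(\log N)$ low-pass filtered random signals. We ask how far this number can be lowered if no node may be misplaced. The answer depends on the eigenvalue ratio $\Upsilon=\lambda_{k+1}/\lambda_k$. We construct weighted graphs on which classical spectral clustering is exact, yet every nearest-centre rule needs $\Omega(\min\{k,\log N\})$ ideally filtered signals, however they are chosen. This holds for any fixed $\theta\in(0,1)$, for $k\le N^{\theta/2}$ and for $\Upsilon$ up to $(1-\theta)\log N/(2\log\log N)$. Conversely, $O(\min\{k,\log N,N^{1/(2\Upsilon)}\log k\})$ Gaussian signals estimate all spectral distances of any graph to a small additive error, and so recover balanced, well-separated clusters exactly. Our graphs match this bound within a factor $O((\log\log N)^2)$ for $k\le N^c$ and $\Upsilon\le c\log N$, where $c>0$ is an absolute constant.

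**Keywords:** spectral clustering, graph filtering, lower bounds, Hardy's inequality.

## 1. Introduction

Spectral clustering runs $k$-means on the rows of the matrix of the first $k$ Laplacian eigenvectors. Tremblay, Puy, Borgnat, Gribonval and Vandergheynst [1] proved that $O(\epsilon^{-2}\log N)$ filtered Gaussian signals preserve all distances between these rows (see also [2, 3]). They left open the effect on the clusters, and observed that on the order of $k$ signals work in practice.

Later work recovers the eigenspace from $k$ signals [4], bounds the $k$-means cost [5], and proves consistency in block models [6]. Building on [7], Macgregor [8] showed that $O(\epsilon^{-2}\log k)$ signals misplace only an $O(\epsilon)$ fraction of the volume of a balanced, well-clustered graph. One may therefore hope that a large eigengap also removes $\log N$ from the guarantee for *all* nodes. The optimality of the Johnson–Lindenstrauss lemma [9, 10] does not decide this. It concerns distances rather than labels, and its point sets need not be spectral embeddings with a large eigengap.

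We show that, when $\lambda_{k+1}\ge\Upsilon\lambda_k$, the guarantee for all nodes is governed by

$$\mu=\min\big\{k,\ \log N,\ N^{1/(2\Upsilon)}\log k\big\}.\tag{1}$$

On every graph with balanced, well-separated spectral clusters, $O(\mu)$ Gaussian signals recover them exactly. For $k\le N^c$ and $\Upsilon\le c\log N$, no choice of signals improves on this by more than $O((\log\log N)^2)$ in the worst case, even if the signals depend on the graph. The lower bounds concern weighted graphs, the ideal filter, and clustering rules with convex cells, such as $k$-means.

Section 2 fixes the notation. Section 3 builds the graphs, and Section 4 proves the upper bound. Section 5 compares the two, and Section 6 lists what remains open.

## 2. Background

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Spectral clustering

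Let $L$ be the combinatorial Laplacian of a connected weighted graph on $N$ nodes, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Assume $2\le k<N$ and $\lambda_k<\lambda_{k+1}$. Let $U\in\mathbb R^{N\times k}$ hold the first $k$ orthonormal eigenvectors, and let $f_i$ be its $i$-th row. Put

$$D_{ij}=\|f_i-f_j\|,\qquad F=\max_i\|f_i\|.$$

A partition $S=(S_1,\dots,S_k)$ is **well separated** if its cluster sizes are within a factor 2 of each other, $D_{ij}\le F/10$ within clusters, and $D_{ij}\ge F$ across clusters. For comparison, $k$ equal disconnected components give the distances $0$ and $\sqrt2F$.

The next lemma shows that classical spectral clustering, with optimal $k$-means, returns a well-separated partition exactly.

**Lemma 1.** *Consider $k$ finite sets of Euclidean points whose sizes are within a factor 2 of each other. Suppose that points of different sets are at distance at least $s>0$, and that each set has diameter at most $s/4$. Then these sets form the unique optimal $k$-means partition.*

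*Proof.* Take an optimal partition and its centroids. Call a centroid near $S_a$ if it is at distance less than $s/2$ from a point of $S_a$. Each centroid is near at most one set. Let $w_a\le|S_a|s^2/16$ be the cost of $S_a$ about its own mean.

A set with no near centroid pays at least $w_a+3|S_a|s^2/16$. A set with several pays at least $w_a-|S_a|s^2/16$.

If $S_a$ has exactly one near centroid, project it onto the convex hull of $S_a$. Every point of $S_a$ pays at least its squared distance to this projection, and strictly more if it uses another centroid. So $S_a$ pays at least $w_a$.

Sets with several near centroids are no more numerous than sets with none. Optimality therefore forces each set to have exactly one, used by all its points. ∎

### 2.2. Filtered signals

The ideal low-pass filter is $H=UU^\top$. Given $\eta$ signals $R\in\mathbb R^{N\times\eta}$, let $\tilde f_i$ be the $i$-th row of $HR$, and let $\tilde D_{ij}=\|\tilde f_i-\tilde f_j\|$. The *Gaussian signals* of [1] have independent $\mathcal N(0,1/\eta)$ entries. In our lower bounds $R$ is arbitrary. They thus cover every filter that vanishes above $\lambda_k$ and every linear post-processing, including orthogonalisation.

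The signals **separate** $S$ if the sets $\{\tilde f_i:i\in S_a\}$ have pairwise disjoint convex hulls. A nearest-centre rule, with ties broken by index, has convex cells. It can therefore return $S$ only if the signals separate $S$.

The signals are **$\epsilon$-accurate** if $|\tilde D_{ij}-D_{ij}|\le\epsilon F$ for all $i,j$. The relative guarantee of [1] implies $2\epsilon$-accuracy.

### 2.3. Two known facts

**Fact A** (Alon [9]). *A real $K\times K$ matrix with unit diagonal and off-diagonal entries of modulus at most $t$, where $K^{-1/2}\le t<1/2$, has rank at least $c\log K/(t^2\log(1/t))$.*

**Fact B** (matrix deviation inequality [11]). *Let $G\in\mathbb R^{\eta\times k}$ have independent $\mathcal N(0,1/\eta)$ entries, and let $\xi\sim\mathcal N(0,I_k)$. For every bounded $V\subset\mathbb R^k$,*

$$\mathbb E\sup_{v\in V}\big|\|Gv\|-\|v\|\big|\le C\eta^{-1/2}\,\mathbb E\sup_{v\in V}|\langle\xi,v\rangle|.$$

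## 3. Graphs that need many signals

We want features that deviate from their cluster's centre, by a small constant, in exponentially many directions. Averages of $Q$ centres supply enough directions, but their length can be as small as $Q^{-1/2}$. We amplify them along weighted paths.

### 3.1. An amplifying path

For $0<\alpha\le1/2$, join node $j$ to node $j+1$ with weight $w_j=j(j-\alpha)$, for $j\ge1$. Define $\psi_1=1$ and $\psi_{j+1}=(1-\alpha/j)\psi_j$. The inequality below is a version of Hardy's [12].

**Lemma 2.** *The Laplacian of this path maps $\psi$ to $\alpha(1-\alpha)\psi$. Moreover, if $u_{h+1}=0$, then*

$$\sum_{j\le h}w_j(u_j-u_{j+1})^2\ge\frac14\sum_{j\le h}u_j^2.\tag{2}$$

*Proof.* We have

$$w_j(\psi_j-\psi_{j+1})=\alpha(j-\alpha)\psi_j=\alpha j\psi_{j+1}.\tag{3}$$

Subtracting the same quantity at $j-1$, namely $\alpha(j-1)\psi_j$, gives $\alpha(1-\alpha)\psi_j$.

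The weights decrease with $\alpha$, so it suffices to prove (2) for $\alpha=1/2$. Since $\psi>0$,

$$(u_j-u_{j+1})^2\ge(\psi_j-\psi_{j+1})\left(\frac{u_j^2}{\psi_j}-\frac{u_{j+1}^2}{\psi_{j+1}}\right).$$

Multiply by $w_j$, sum by parts, and use the first claim. ∎

The gain along $h$ edges is

$$\Lambda_h=\frac{\psi_1}{\psi_{h+1}}=\prod_{j\le h}(1-\alpha/j)^{-1}\ge(h+1)^\alpha.\tag{4}$$

### 3.2. Construction

Fix integers $2\le Q\le k$ and a number $\Upsilon\ge25$. Put $\alpha=1/(4\Upsilon)\le1/100$ and $\lambda=\alpha(1-\alpha)$.

Identify a multiset of $Q$ labels from $\{1,\dots,k\}$ with its frequency vector $\pi\in\mathbb R^k$, so that label $a$ occurs $Q\pi_a$ times. Note that $Q^{-1/2}\le\|\pi\|\le1$. Let $h(\pi)\ge1$ be the largest $h$ with $(\Lambda_h-1)\|\pi\|\le1/25$. Since $\Lambda_h\ge(1-\alpha)\Lambda_{h+1}$, maximality gives

$$\frac1{50}\le(\Lambda_{h(\pi)}-1)\|\pi\|\le\frac1{25}.\tag{5}$$

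The graph $\mathcal G(k,Q,\Upsilon)$ is built as follows.

1. Create $k$ *roots*, one for each label.
2. For every multiset $\pi$ and each of its $Q$ elements, create a *strand*: a copy of the path of Section 3.1 on levels $1,\dots,h(\pi)+1$. Identify its last node with the root bearing that element's label. Call its first node the *tip*.
3. For every $\pi$ and every level $j\le h(\pi)$, join the $Q$ nodes at that level pairwise, with weight $\lambda/Q$.
4. Join the roots pairwise with weight $(\lambda+\sigma)/k$, where $\sigma$ is defined by
$$\alpha Q\sum_\pi h(\pi)\,\pi\pi^\top=\sigma I+\sigma'\mathbf 1\mathbf 1^\top.$$

The matrix in step 4 has this form because it is invariant under permutations of the labels. It is positive semidefinite, so $\sigma\ge0$.

Cluster $S_a$ consists of root $a$ and all strands labelled $a$. By symmetry, all clusters have the same size $n$.

Write $\bar x$ for the projection of $x\in\mathbb R^k$ onto $\mathbf 1^\perp$. Give root $a$ the vector $y_i=\bar e_a$. Give the node at level $j$ of a strand of $\pi$ labelled $a$ the vector

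$$y_i=\bar e_a+(\phi_j-1)\bar\pi,\qquad\text{where }\phi_j=\psi_j/\psi_{h(\pi)+1}.\tag{6}$$

Let $Y$ be the matrix with rows $y_i$.

**Proposition 1.** *The graph $\mathcal G(k,Q,\Upsilon)$ is connected and has the following properties.*

*(a) $\lambda_2=\dots=\lambda_k=\lambda$ and $\lambda_{k+1}\ge1/4$. In particular $\lambda_{k+1}\ge\Upsilon\lambda_k$. The range of $H$ is spanned by the constants and the columns of $Y$.*

*(b) There is $s>0$ such that $sD_{ij}=\|y_i-y_j\|$ for all $i,j$. The numbers $s/\sqrt n$ and $s\|f_i\|$ all lie in $[0.94,1.06]$, and $S$ is well separated.*

*(c) $\log(kn)\le3Q\log(ek/Q)+2\Upsilon\log Q$.*

*Proof.* (a) Consider a non-root node as in (6). By Lemma 2, its path edges contribute $\lambda\phi_j\bar\pi$ to its row of $LY$. The edges of step 3 contribute $\lambda(\bar e_a-\bar\pi)$. The sum is $\lambda y_i$.

At root $a$, each strand contributes $-\alpha h(\pi)\bar\pi$, by (3). There are $Q\pi_a$ such strands for each $\pi$, so together they contribute $-\sigma\bar e_a$. The edges of step 4 contribute $(\lambda+\sigma)\bar e_a$. Hence $LY=\lambda Y$, and $Y$ has rank $k-1$.

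By (2), every signal vanishing at the $k$ roots has Rayleigh quotient at least $1/4$. The Courant–Fischer theorem gives $\lambda_{k+1}\ge1/4>\lambda$.

(b) By symmetry, $Y^\top Y=s^2(I-\mathbf 1\mathbf 1^\top/k)$, where $s^2=\sum_i\|y_i\|^2/(k-1)$. Therefore

$$H=\frac{\mathbf 1\mathbf 1^\top}{kn}+\frac{YY^\top}{s^2}.$$

This gives $sD_{ij}=\|y_i-y_j\|$ and $s^2\|f_i\|^2=s^2/(kn)+\|y_i\|^2$.

By (5), $\|y_i-\bar e_a\|\le1/25$ on $S_a$. So $\|y_i\|/\sqrt{1-1/k}\in[0.94,1.06]$, and the same bounds follow for $s/\sqrt n$ and $s\|f_i\|$. Finally, $sD_{ij}\le0.08\le sF/10$ within clusters, and $sD_{ij}\ge\sqrt2-0.08\ge sF$ across clusters.

(c) By (4) and (5), $h(\pi)+1\le(1+\sqrt Q/25)^{4\Upsilon}\le Q^{2\Upsilon}$. There are $\binom{k+Q-1}{Q}\le(2ek/Q)^Q$ multisets. Hence $kn\le Q(2ek/Q)^QQ^{2\Upsilon}$. ∎

### 3.3. Counting the signals

Let $\|x\|_{(Q)}$ be the largest Euclidean norm of at most $Q$ entries of $x$, and let $x_+$ be the positive part of $x$. The next lemma uses Maurey's sampling argument [13].

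**Lemma 3.** *Let $x\in\mathbb R^k$ and $t\ge0$, and let $b$ be a label with $x_b\ge-2t$. If $\langle x,\pi\rangle\le t\|\pi\|$ for every multiset $\pi$ containing $b$, then $\|x_+\|_{(Q)}\le10t$.*

*Proof.* Take a nonempty set of at most $Q$ positive entries of $x$, and let $\nu$ be the probability vector proportional to $x$ on this set. Then $\|\nu\|\ge Q^{-1/2}$, and the norm of these entries is $\langle x,\nu\rangle/\|\nu\|$.

Form $\pi$ from $b$ and $Q-1$ independent draws from $\nu$. We have $\mathbb E\pi=e_b/Q+(1-1/Q)\nu$ and $\mathbb E\|\pi-\mathbb E\pi\|^2\le1/Q$. Thus $\mathbb E\|\pi\|\le3\|\nu\|$. Averaging the hypothesis gives

$$\tfrac12\langle x,\nu\rangle\le3t\|\nu\|+2t/Q\le5t\|\nu\|.\qquad∎$$

**Lemma 4.** *There is an absolute constant $T_0$ with the following property. Let $M$ be a real $K\times K$ matrix with diagonal entries at least 1. Suppose that the off-diagonal part of each row has $\|\cdot\|_{(Q)}$-norm at most $\beta$, where $0<\beta\le1500$ and $T=Q/\beta^2\ge T_0$. Then*

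$$\operatorname{rank}M\ge c\min\{K,\ T\log K/\log T\}.$$

*Proof.* Rescale the rows so that the diagonal entries equal 1.

If $T\ge K^{1/3}$, take a principal submatrix $M'$ of size $d=\min\{K,\lceil T\rceil\}$. Its rows have squared norm at most $1+\beta^2(1+d/Q)\le3+\beta^2$. Hence

$$\operatorname{rank}M'\ge(\operatorname{tr}M')^2/\|M'\|_{\mathrm{Fro}}^2\ge cd.$$

This suffices, since $\log K\le3\log T$.

If $T<K^{1/3}$, note that each row has fewer than $Q$ off-diagonal entries of modulus above $T^{-1/2}$. By Turán's theorem, some principal submatrix of size at least $K/(2Q+1)$ has none. This size is at least $K^{2/3}/(3\cdot1500^2)$, which exceeds $\sqrt K$ when $T_0$ is large. Apply Fact A to this submatrix with $t=T^{-1/2}$. ∎

Set $Q_0=\lceil1500^2T_0\rceil$.

**Proposition 2.** *Let $Q_0\le Q\le k$, and take any $\eta$ signals on $\mathcal G(k,Q,\Upsilon)$.*

*(a) If they separate $S$, then $\eta\ge cQ\log k/\log Q$.*

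*(b) If they are $\epsilon$-accurate, with $0<\epsilon\le1/10$, then*
$$\eta\ge c\min\left\{k,\ \frac{Q\log k}{\epsilon^2\log(Q/\epsilon^2)}\right\}.$$

*Proof.* By Proposition 1(a), $s\tilde f_i=z+Ay_i$ for a vector $z$ and a matrix $A\in\mathbb R^{\eta\times k}$ with $A\mathbf 1=0$. Choose $K=\lfloor k/2\rfloor$ disjoint pairs of labels $(a_u,b_u)$, and put $d_u=e_{a_u}-e_{b_u}$.

(a) Fix one pair $(a,b)$. A hyperplane strictly separates the two hulls. So some $x$ in the row space of $A$ satisfies $\langle x,y_i\rangle>\langle x,y_j\rangle$ for all $i\in S_a$ and $j\in S_b$. We have $x\perp\mathbf 1$. Comparing the two roots, we may normalise $x_a-x_b=1$.

Compare root $a$ with the tips labelled $b$, and root $b$ with the tips labelled $a$. By (5) and (6),

$$\langle x,\pi\rangle\le50\|\pi\|\ \text{ if }\pi_b>0,\qquad-\langle x,\pi\rangle\le50\|\pi\|\ \text{ if }\pi_a>0.$$

The choices $\pi=e_b$ and $\pi=e_a$ give $|x_a|,|x_b|\le51$. Lemma 3, applied to $x$ and to $-x$, gives $\|x\|_{(Q)}\le750$.

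Let $x^u$ be the vector obtained for pair $u$, and set $M_{uv}=\langle x^u,d_v\rangle$. This matrix has unit diagonal and rank at most $\eta$. Lemma 4 applies with $\beta=1500$. The claim follows, since $Q\log k/\log Q\le k$.

(b) Put $B=A^\top A-I$. We have $\|y_i-y_j\|\le1.5$ and $sF\le1.06$. Accuracy therefore gives $|(y_i-y_j)^\top B(y_i-y_j)|\le5\epsilon$. By polarisation,

$$|(y_i-y_j)^\top B(y_{i'}-y_{j'})|\le10\epsilon$$

for any four nodes.

Let $x^u=Bd_u$, which is orthogonal to $\mathbf 1$. Take for $(i,j)$ the roots of pair $u$, and for $(i',j')$ a tip and its root. By (5), $|\langle x^u,\pi\rangle|\le500\epsilon\|\pi\|$ for every $\pi$, including every $\pi=e_b$. Lemma 3 gives $\|x^u\|_{(Q)}\le7500\epsilon$.

The matrix $M_{uv}=\langle Ad_u,Ad_v\rangle$ has rank at most $\eta$. Its diagonal entries are at least $2-5\epsilon\ge1$, and its off-diagonal entries are $\langle x^u,d_v\rangle$. Apply Lemma 4 with $\beta=15000\epsilon$. ∎

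**Consequence.** Take $Q=k\ge Q_0$. For every $\Upsilon\ge25$ we obtain a graph with at most $e^{3k}k^{2\Upsilon}$ nodes that needs $ck$ signals.

The obstruction persists as $N\to\infty$. Take the Cartesian product with an arbitrarily large complete graph of unit weights. The first $k$ eigenvectors are then constant across the copies of each node. With fewer than $ck$ signals, every nearest-centre rule misplaces all copies of some node. This is a fraction at least $e^{-3k}k^{-2\Upsilon}$ of the nodes, which is small but independent of $N$. For fixed $k$, the empirical rule $\eta\gtrsim k$ of [1] is thus necessary for a vanishing worst-case error.

## 4. Filtering fewer random signals

### 4.1. The peak of a filtered signal

In Section 3, a gain of $\sqrt Q$ took about $Q^{2\Upsilon}$ nodes. We now prove a corresponding limit for every graph. The proof uses the Stroock–Varopoulos energy inequality [14], whose constant matches the $1/4$ in Hardy's inequality.

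**Proposition 3.** *Suppose that $\lambda_{k+1}\ge\Upsilon\lambda_k$ with $\Upsilon>1$, and let $r\sim\mathcal N(0,I_N)$. With $\mu$ as in (1),*

$$\mathbb E\|Hr\|_\infty\le CF\sqrt\mu.$$

*Proof.* Write $g=Hr=U\xi$ with $\xi\sim\mathcal N(0,I_k)$, and put $\Delta=N^{1/(2\Upsilon)}$. The standard bound

$$\mathbb E\|g\|_\infty\le F\min\{\sqrt k,\sqrt{2\log(2N)}\}$$

settles the claim if $N$ is bounded or if $\Delta>\min\{k,\log N\}$. Assume therefore that $N$ is large and $\Delta\le\min\{k,\log N\}$. It remains to prove the bound $CF\sqrt{\Delta\log k}$.

*Parameters.* Set

$$\zeta=\frac1{20\log(e\Delta)},\qquad p=4(1-6\zeta)\Upsilon,\qquad c_p=\frac{p^2}{4(p-1)},\qquad\tau=4F\sqrt{\log k}.$$

Here $\Upsilon\ge\log N/(2\log\log N)$ and $1/\zeta\le20(1+\log\log N)$. For large $N$ it follows that

$$p\ge2,\qquad2^{-p/2}\le\zeta,\qquad c_p\le\frac p4+\frac12\le(1-5\zeta)\Upsilon.$$

Also $N^{1/p}\le\Delta^{1/2+6\zeta}\le2\sqrt\Delta$.

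Let $g'=Lg/\lambda_k$, $Z=N^{-1/p}\|g\|_p$ and $Z'=N^{-1/p}\|g'\|_p$. Since $\|g\|_\infty\le2\sqrt\Delta\,Z$, it suffices to show that $\mathbb EZ\le2\tau+CF$.

*A good event.* Let $E$ be the event

$$\sum_{i:\,|g_i|>\tau}\|f_i\|^2\le\zeta.$$

We have $\sum_i\|f_i\|^2=k$ and $\Pr(|g_i|>\tau)\le2k^{-8}$. Markov's inequality gives $\Pr(E^c)\le2k^{-7}/\zeta$.

*An energy estimate.* Suppose that $E$ holds and $Z\ge2\tau$. Define $u_i=(|g_i|^{p/2}-\tau^{p/2})_+$. By the triangle inequality,

$$\|u\|\ge\sqrt N\,(Z^{p/2}-\tau^{p/2})\ge(1-\zeta)\sqrt N\,Z^{p/2}.$$

The vector $u$ is supported where $|g_i|>\tau$, so Cauchy–Schwarz gives $\|U^\top u\|^2\le\zeta\|u\|^2$. Therefore

$$u^\top Lu\ge\lambda_{k+1}(1-\zeta)^3NZ^p.\tag{7}$$

For real $a,b$, Cauchy–Schwarz applied to $\int_b^a|t|^{p/2-1}dt$ gives

$$\big(|a|^{p/2}-|b|^{p/2}\big)^2\le c_p(a-b)\big(a|a|^{p-2}-b|b|^{p-2}\big).$$

Truncation only decreases the left side. Summing over the edges and using Hölder's inequality,

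$$u^\top Lu\le c_p\langle Lg,\,g|g|^{p-2}\rangle\le c_p\lambda_kNZ'Z^{p-1}.\tag{8}$$

Together, (7) and (8) give $Z\le(1-5\zeta)(1-\zeta)^{-3}Z'\le(1-2\zeta)Z'$. Hence, on all of $E$,

$$(Z-2\tau)_+\le(1-2\zeta)(Z'-2\tau)_+.\tag{9}$$

*Comparing $g'$ with $g$.* We have $g'=U\operatorname{diag}(\lambda_l/\lambda_k)\xi$, and these ratios lie in $[0,1]$. So $g$ is distributed as $g'$ plus an independent centred Gaussian vector. Jensen's inequality gives

$$\mathbb E(Z'-2\tau)_+\le\mathbb E(Z-2\tau)_+.$$

On $E^c$ we use $Z\le F\|\xi\|$. Taking expectations in (9) now yields

$$2\zeta\,\mathbb E(Z-2\tau)_+\le\mathbb E[Z\mathbf 1_{E^c}]\le F\sqrt{k\Pr(E^c)}\le Fk^{-3}\sqrt{2/\zeta}.$$

Since $1/\zeta\le20\log(ek)$, we obtain $\mathbb E(Z-2\tau)_+\le CF$. ∎

### 4.2. Distances and clusters

**Theorem 1.** *Consider any connected weighted graph with $\lambda_{k+1}\ge\Upsilon\lambda_k$, where $\Upsilon>1$. If $\eta\ge C\epsilon^{-2}\mu$, then $\eta$ Gaussian signals are $\epsilon$-accurate with probability at least $0.9$.*

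*If the graph has a well-separated partition $S$ and $\eta\ge C\mu$, then with probability at least $0.9$, $S$ is the unique optimal $k$-means partition of the $\tilde f_i$.*

*Proof.* As in [1], $\tilde f_i=Gf_i$, where $G=R^\top U$ has independent $\mathcal N(0,1/\eta)$ entries. Apply Fact B to the differences $f_i-f_j$. Proposition 3 gives

$$\mathbb E\max_{i,j}|\tilde D_{ij}-D_{ij}|\le CF\sqrt{\mu/\eta},$$

and Markov's inequality proves the first claim.

For the second, take $\epsilon=1/10$. Estimated distances are then at most $F/5$ within clusters and at least $9F/10$ across clusters. Apply Lemma 1. ∎

**Consequence.** If $\Upsilon\ge\log N$, then $O(\log k)$ signals place every node of a well-separated partition correctly.

**Note on fast filtering.** Replace $H$ by a fixed polynomial filter within $\delta$ of it in operator norm. Each feature then moves by a Gaussian vector of covariance at most $\delta^2I/\eta$. The largest move has expectation at most $\delta(1+\sqrt{2\log N})$. Since $F\ge\sqrt{k/N}$, Theorem 1 survives when $\delta\le c\epsilon\sqrt{k/(N\log N)}$, with $\epsilon=1/10$ for its second claim.

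## 5. Results

We now choose the parameters of the construction. Call a graph an **$(N,k,\Upsilon)$-instance** if it is connected, has at most $N$ nodes, satisfies $\lambda_{k+1}\ge\Upsilon\lambda_k$, and has a well-separated partition into $k$ clusters. Since $\mu$ increases with $N$, Theorem 1 shows that $O(\mu)$ Gaussian signals suffice on every instance.

**Theorem 2.** *Fix $\theta\in(0,1)$, and let $N$ be large enough in terms of $\theta$. Suppose that*

$$Q_0\le k\le N^{\theta/2},\qquad1<\Upsilon\le(1-\theta)\frac{\log N}{2\log\log N}.$$

*Then there is an $(N,k,\Upsilon)$-instance whose partition cannot be separated by fewer than $c\,\theta\min\{k,\log N\}$ signals.*

*Proof.* We may raise $\Upsilon$ to its upper limit, which exceeds 25. Let $d=\min\{k,\lfloor\theta\log N/6\rfloor\}\ge Q_0$, and start from $\mathcal G(d,d,\Upsilon)$. By Proposition 1(c), its cluster size satisfies

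$$\log n\le3d+2\Upsilon\log d\le(1-\theta/2)\log N.$$

Add $k-d$ disjoint cliques of size $n$ with unit weights, each forming a new cluster. There are now $kn\le N$ nodes.

To connect the graph, add weight $\alpha^2/(kn)$ between every two nodes. This adds $\alpha^2$ times the identity on the orthogonal complement of the constants. Thus $\lambda_k=\lambda+\alpha^2=1/(4\Upsilon)$ and $\lambda_{k+1}\ge1/4$. The range of $H$ is the old range plus the span of the clique indicators.

By Proposition 1(b), every feature has norm in $[0.94,1.06]/s$. The nodes of an added clique share one feature, which is orthogonal to all other features. So the partition is well separated.

Filtered signals that separate it restrict to filtered signals that separate the partition of $\mathcal G(d,d,\Upsilon)$. Proposition 2(a) gives $\eta\ge cd$. ∎

In this range, Gaussian signals are optimal among all signals up to a constant depending on $\theta$. The next theorem covers larger eigengaps, and also the estimation of distances.

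**Theorem 3.** *There is an absolute constant $c_0>0$ such that, whenever $1/c_0\le k\le N^{c_0}$ and $1<\Upsilon\le c_0\log N$, some $(N,k,\Upsilon)$-instance has both of the following properties.*

*(a) Any $\eta$ signals that separate its partition satisfy $\eta\ge c\mu/(\log\log N)^2$.*

*(b) Any $\eta$ signals that are $\epsilon$-accurate, with $0<\epsilon\le1/10$, satisfy*
$$\eta\ge c\min\left\{k,\ \frac{\mu}{\epsilon^2\log^2(\epsilon^{-1}\log N)}\right\}.$$

*Proof.* For small $c_0$, the hypotheses force $N$ to be large, $k\ge Q_0$ and $c_0\log N\ge25$. Raising $\Upsilon$ to 25, if needed, then leaves $\mu$ unchanged. Put

$$\rho=\frac{\mu}{\log k}\le\min\{k,\log N,N^{1/(2\Upsilon)}\},\qquad Q=\max\left\{Q_0,\left\lfloor\frac{\rho}{4\log\log N}\right\rfloor\right\},$$

and take $\mathcal G(k,Q,\Upsilon)$. The logarithm of its number of nodes is at most $3Q\log k+2\Upsilon\log Q$.

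If $Q=Q_0$, this is at most $\log N$ for small $c_0$. Otherwise $3Q\log k\le\log N/\log\log N$. Also $Q\le\rho/e$ and $2\Upsilon\le\log N/\log\rho$, so

$$2\Upsilon\log Q\le\frac{\log N}{\log\rho}(\log\rho-1)\le\log N-\frac{\log N}{\log\log N}.$$

In both cases the graph has at most $N$ nodes.

Finally, $Q\log k\ge\mu/(8\log\log N)$ and $Q\le\log N$. Substitute these bounds in Proposition 2. ∎

**Consequence.** Let $\log N\le k\le(\log N)^{O(1)}$, and write

$$\Upsilon=t\,\frac{\log N}{2\log\log N}\qquad\text{with }t>0\text{ fixed}.$$

By Theorems 1–3, the worst-case number of signals needed to place every node of an instance correctly is

$$\Theta(\log N)\quad\text{if }t<1,\qquad\qquad(\log N)^{1/t+o(1)}\quad\text{if }t\ge1.$$

This holds both for Gaussian signals and for the best signals chosen with knowledge of the graph. For these values of $k$, the $\log N$ of [1] becomes improvable precisely when $t$ exceeds 1.

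## 6. Conclusion

The number of filtered signals needed to reproduce a well-separated spectral clustering on every node is governed by $\min\{k,\log N,N^{1/(2\Upsilon)}\log k\}$. The Gaussian signals of [1] attain this bound. No other signals do better by more than a constant factor in the range of Theorem 2, or by more than $O((\log\log N)^2)$ in the range of Theorem 3.

The lower bounds are asymptotic, and their constants are not optimised. They use graphs with widely varying weights, the ideal filter, and rules with convex cells. We do not know whether nearest-neighbour graphs of low-dimensional data can be equally hard. It also remains open to close the $(\log\log N)^2$ gap, and to find the optimal number of signals for exact recovery when $\Upsilon$ is much larger than $\log N$.
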